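# Estimating the direct effect in a nonparametric spatial regression when the regressor defines the neighbours

Claude

*Autonomous unpublished manuscript*

**Abstract**

The exogenous regressor model (SLX) with an unknown distance-decay function is studied when the distance between two units is the gap between their values of the regressor. The direct effect is assumed to be a polynomial, the decay function to have finite range and three square-integrable derivatives, the errors to be Gaussian, and the regressor to be the sum of a bounded variable and an independent normal one. Under these conditions, explicit moment conditions divide the linear combinations of the direct coefficients into two classes. In the first, the minimax mean square error is asymptotic to $V/N$, where $V$ does not depend on the range of the spillovers. In the second, it equals $N^{-1}2^{(1+o(1))\log N/\log\log N}$. One penalised least squares estimator attains both. In particular, a linear direct effect without an intercept is root-$N$ estimable if and only if the mean or the third moment of the regressor is nonzero. In a quadratic Engel curve with nonzero mean income, neither coefficient is root-$N$ estimable.

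*Keywords:* Spatial regression, direct effect, minimax risk, reflection problem, environmental Engel curve

## 1. Introduction

A regressor in the SLX model reaches the outcome through two channels. One is the unit's own value, and the other is a weighted sum of the values of other units (see Halleck Vega and Elhorst (2015)). Because spatial weights are rarely known, Pinkse et al. (2002) and Sun (2016) model them as an unknown function of distance. Olmo and Sanso-Navarro, hereafter OS, develop this approach for the SLX model and allow the distance to be a random economic variable. In both their simulations and their application, the distance is built from the regressor itself, $d_{ij}=|x_i-x_j|$. Households with similar incomes are neighbours, and what spills over is their income.

With this choice, the spillover received by unit $i$ is a function of $x_i$, and so is the direct effect. We ask which features of the direct effect can be separated from an unknown spillover, and how precisely.

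Existing results do not settle this question. OS obtain root-$N$ normality of the direct coefficient under a high-level rank condition. The theory of partially linear models (Robinson, 1988) needs variation in the regressor that location does not explain, and results on spatial confounding need a regressor that is sufficiently rough as a function of location (see Huang (2026)). Here the regressor is the location. The closest work descends from the reflection problem of Manski (1993). Hayes and Levin (2024) and Wang and Jadbabaie (2025) show that identified peer effects can be poorly estimable because of asymptotic collinearity, and the latter find that sums over neighbours generally avoid the problem. Both take the weights as known. For particle systems, Wang et al. (2023) derive minimax rates for an unknown interaction kernel from many replications of a system of fixed size, with no direct effect.

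Our first contribution is to identify what is estimable at the parametric rate. Since distance is symmetric, the contributions of $(i,j)$ and $(j,i)$ to certain weighted average derivatives cancel, as internal forces do in mechanics. For a polynomial direct effect $m$, this isolates $E[xm'(x)]$, $E[xm'''(x)]$ and so on, with one further quantity when $E[x]=0$. Assume Gaussian errors, smooth spillovers of finite range, and a regressor that is a bounded variable plus an independent normal one. We prove that the linear combinations of these quantities are the only root-$N$ estimable linear functionals of $m$, and we find their exact asymptotic minimax risk. For a linear direct effect, unit error variance and $x\sim N(\mu,1)$ with $\mu\neq0$, it is $(1+2/\mu^2)/N$.

Our second contribution concerns every other linear functional. Under the same conditions, the minimax mean square error is

$$\frac1N\,2^{(1+o(1))\log N/\log\log N}.$$

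The base 2 does not depend on the law of the bounded component, the degree of the polynomial or the range of the spillovers. This case includes the slope of a standard normal regressor, which is the regressor in the simulations of OS. If instead the regressor is bounded and all pairs interact, these functionals have no uniformly consistent estimator.

Section 2 presents the model. Section 3 introduces the estimator and states the main results. Section 4 applies them to linear and quadratic specifications, and Section 5 concludes. All proofs are in the appendix.

Throughout, $\|\cdot\|$ is the $L^2(\mathbb R)$ norm, $\|u\|_f^2=\int u^2f$, and $|q|$ is the Euclidean norm of the coefficients of a polynomial $q$. A function on $\chi=[0,C]$ is identified with its even extension, set to zero outside $[-C,C]$. Its Sobolev norms $\|\cdot\|_{H^k}$ are taken on $(0,C)$, and $\mathcal H=H^3(0,C)$. We write $\tilde u(\xi)=\int e^{-i\xi t}u(t)dt$ for the Fourier transform, $\phi$ for the standard normal density and $c$ for positive constants that may change from line to line.

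## 2. A spatial regression model in which the regressor is the location

This section states the assumptions and describes the direct effects that a spillover can imitate.

### 2.1. The baseline model

We observe one cross section from

$$y_i=m(x_i)+S_i(w)+\varepsilon_i,\qquad S_i(w)=\sum_{j\neq i}w(|x_i-x_j|)\,x_j,\qquad i=1,\dots,N. \tag{1}$$

The simulations of OS have $m(t)=\lambda t$, and their application has $m(t)=\lambda_1t+\lambda_2t^2$. The constants $C,R>0$ and $p\ge1$ below are fixed and known.

**Assumption A.**

(A1) The $x_i$ are iid with density $f$ and finite moments $\mu_k=E[x^k]$ of all orders. The $\varepsilon_i$ are iid $N(0,1)$ and independent of the regressors.

(A2) The function $m$ belongs to a known linear space $\mathcal M$ of polynomials of degree at most $p$, and $|m|\le R$.

(A3) The function $w$ vanishes at distances greater than $C$, and $\|w\|_{H^3}\le R$.

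**Assumption B.** The regressor satisfies $x=z+e$, where $|z|\le B$ for some constant $B$, and $e\sim N(0,1)$ is independent of $z$.

Assumption A3 imposes no boundary conditions, so it covers truncated exponential and Gaussian weights. Assumption B leaves the law of $z$ free, and so allows skewed and multimodal regressors. The unit variances fix the units of measurement.

For a nonzero linear functional $\ell$ on $\mathcal M$, define the minimax risk

$$\mathcal R_N(\ell)=\inf_{\widehat\ell}\ \sup_{m,w}\ E\big[(\widehat\ell-\ell(m))^2\big],$$

where the supremum is over A2 and A3. We call $\ell$ *root-$N$ estimable* if $\mathcal R_N(\ell)=O(1/N)$.

### 2.2. Direct effects that spillovers can imitate

Let $g(t)=tf(t)$. Under a decay function $v$, the expected spillover from one neighbour onto a unit at $t$ is $(v*g)(t)=E[v(t-x)x]$. Define the space of polynomials

$$\mathcal Z=\{P*g:\ P\text{ is an even polynomial on }\mathbb R\}.$$

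For example, $P(s)=s^2$ gives $\mu_1t^2-2\mu_2t+\mu_3$. Define also

$$\theta_k(q)=E[x\,q^{(k)}(x)],\qquad k\in\mathcal K,$$

where $\mathcal K=\{1,3,5,\dots\}$ if $\mu_1\ne0$ and $\mathcal K=\{-1,1,3,\dots\}$ if $\mu_1=0$. In the latter case, $q^{(-1)}$ is any antiderivative of $q$.

**Lemma 1:** *Under assumption A1, a polynomial $q$ belongs to $\mathcal Z$ if and only if $\theta_k(q)=0$ for every $k\in\mathcal K$.*

We call $\ell$ *regular* if it vanishes on $\mathcal M\cap\mathcal Z$. By Lemma 1, this means that $\ell$ agrees on $\mathcal M$ with a linear combination of the $\theta_k$. Let

$$D(q)=\inf_{q_0\in\mathcal Z}\|q-q_0\|_f,\qquad V(\ell)=\sup_{q\in\mathcal M\setminus\mathcal Z}\frac{\ell(q)^2}{D(q)^2}.$$

**Lemma 2:** *Under assumption B, every polynomial $q$ satisfies (i) $D(q)\le\|q-v*g\|_f$ for all $v\in\mathcal H$, and (ii) $D(q)>0$ unless $q\in\mathcal Z$.*

Thus $D$ is a seminorm on $\mathcal M$ with null space $\mathcal M\cap\mathcal Z$, and $V(\ell)$ is finite for regular $\ell$. It depends on neither $C$ nor $R$.

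## 3. Estimation of the direct effect

### 3.1. Estimation

Let $\mathrm{pen}(q,h)=(|q|^2+\|h\|_{H^3}^2)/(2R^2)$, and define

$$(\widehat m,\widehat w)=\underset{(q,h)\in\mathcal M\times\mathcal H}{\arg\min}\ \sum_{i=1}^N\big(y_i-q(x_i)-S_i(h)\big)^2+\mathrm{pen}(q,h). \tag{2}$$

This ridge regression reduces to an $N\times N$ linear system and does not use $f$. Its accuracy is governed by the random quadratic form

$$Q(q,h)=\sum_{i=1}^N\big(q(x_i)-S_i(h)\big)^2+\mathrm{pen}(q,h),$$

which measures how well the spillover $h$ imitates the direct effect $q$ in the sample.

**Proposition 1:** *Under assumption A,*

$$E\big[(\ell(\widehat m)-\ell(m))^2\mid x_1,\dots,x_N\big]\le\sup_{(q,h)\ne0}\frac{\ell(q)^2}{Q(q,h)}\le c.$$

**Proposition 2:** *Under assumption A, for all $N\ge2$, all nonzero $q\in\mathcal M$ and all $v\in\mathcal H$,*

$$\mathcal R_N(\ell)\ge\frac{\ell(q)^2}{N\|q-v*g\|_f^2+c\,(|q|^2+\|v\|_{H^3}^2)}.$$

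Both propositions use standard tools (see Li (1982) and Gill and Levit (1995)). The split into an average spillover and its sampling fluctuation that underlies Proposition 2 also appears in Wang et al. (2023, Lemma 2.8).

### 3.2. Asymptotic minimax risk

This subsection shows that the two bounds meet. The first step is deterministic. It determines how large a finite-range decay function must be to imitate a polynomial to a given accuracy.

**Lemma 3:** *Under assumption B, the following hold as $n\to\infty$ through even integers.*

*(i) For each $q\in\mathcal Z$, there are $v_n\in\mathcal H$ such that*

$$\|q-v_n*g\|_f\le2^{-n/2+o(n)},\qquad\|v_n\|_{H^3}\le e^{O(n)}\sqrt{n!}.$$

*(ii) Uniformly over $q\in\mathcal M$ and $v\in\mathcal H$,*

$$|q|\le2^{n/2+o(n)}\|q-v*g\|_f+\frac{e^{O(n)}}{\sqrt{n!}}\|v\|.$$

The proof combines Hermite polynomials with moment matching, a technique familiar from Gaussian models (see Cai and Low (2011) and Wu and Yang (2020)).

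The second step is the main difficulty. The spillover can be of order $N$ and its sampling fluctuation of order $\sqrt N$, whereas the target precision is $N^{-1/2}$. We must exclude a decay function that exploits the particular sample to imitate $q$ better than is possible in the population.

**Proposition 3:** *Let assumptions A and B hold, fix $\tau>0$, and write $\eta=\sqrt{Q(q,h)/N}$. With probability $1-O(N^{-2})$, all $(q,h)\in\mathcal M\times\mathcal H$ with $|q|\le1$ and $\eta\le1$ satisfy*

$$\|Nh\|\le N^{1/2+\tau},\qquad\|q-Nh*g\|_f\le(1+o(1))\,\eta+N^{-1/500},$$

*where the $o(1)$ term is non-random.*

These results give the main theorem.

**Theorem 1:** *Let assumptions A and B hold.*

*(i) If $\ell$ is regular, then $N\mathcal R_N(\ell)\to V(\ell)$.*

*(ii) If $\ell$ is not regular, then $N\mathcal R_N(\ell)=2^{(1+o(1))\log N/\log\log N}$.*

*Both statements also hold with the maximum risk of $\ell(\widehat m)$ in place of $\mathcal R_N(\ell)$.*

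Part (i) has the projection form of a semiparametric information bound (see van der Vaart (1991)), although the observations here are not independent. In part (ii), the factorial in Lemma 3 limits the imitation to order $n\approx\log N/\log\log N$, which leaves information $N2^{-n}$.

The failure of the parametric rate is not specific to assumption B.

**Theorem 2:** *Let assumption A hold, and suppose that $\ell$ is not regular.*

*(i) If $g$ extends to a bounded analytic function on a strip around the real line, then $N\mathcal R_N(\ell)\to\infty$.*

*(ii) If the support of $x$ has diameter at most $C$, then $\inf_{N\ge2}\mathcal R_N(\ell)>0$.*

Part (i) covers, for example, a logistic regressor with spillovers of any fixed range, however short.

## 4. Implications for linear models and Engel curves

This section specialises Theorem 1 to the two specifications used by OS.

**Corollary 1:** *Let assumptions A and B hold with $m(t)=\lambda t$. Then $\lambda$ is root-$N$ estimable if and only if $(\mu_1,\mu_3)\neq(0,0)$. If $x\sim N(\mu,1)$, then*

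$$N\mathcal R_N(\lambda)\to1+\frac2{\mu^2}\quad\text{for }\mu\ne0,\qquad N\mathcal R_N(\lambda)=2^{(1+o(1))\log N/\log\log N}\quad\text{for }\mu=0.$$

*If the model also contains an intercept, $\lambda$ is root-$N$ estimable if and only if $\mu_1\ne0$.*

Demeaning the regressor is therefore not a normalisation in model (1). It changes the quantity that spills over, and it can remove the first-order information about the slope. With the regressor and distance used in the simulations of OS, and with homoscedastic errors, no estimator of $\lambda$ has maximum mean square error of order $1/N$.

**Corollary 2:** *Let assumptions A and B hold with $m(t)=\lambda_1t+\lambda_2t^2$, with or without an intercept, and let $\mu_1\ne0$. Then $a_1\lambda_1+a_2\lambda_2$ is root-$N$ estimable if and only if $(a_1,a_2)$ is proportional to $(\mu_1,2\mu_2)$. In particular, neither $\lambda_1$ nor $\lambda_2$ is.*

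For an environmental Engel curve, the estimable combination is $E[xm'(x)]$. This is the direct response of mean pollution to a proportional rise in all incomes. The curvature $\lambda_2$, which determines the concavity studied by Levinson and O'Brien (2019), has the slower rate.

## 5. Conclusions

When a regressor defines its own neighbours, the symmetry of distance protects only part of the direct effect from an unknown spillover. Under assumptions A and B, we have characterised that part, found its asymptotic minimax risk, and determined to leading order the exponent of the loss for the rest. For other laws of the regressor we have proved only lower bounds, and their sharp rates remain open.

## A. Mathematical Proofs

Under assumption B, $f=E[\phi(\cdot-z)]$. Hence

$$c^{-1}e^{-t^2/2-B|t|}\le f(t)\le c\,e^{-t^2/2+B|t|},\qquad g=E[z\phi(\cdot-z)-\phi'(\cdot-z)], \tag{A.1}$$

and $\tilde g(\xi)=\kappa(\xi)e^{-\xi^2/2}$, where $\kappa(\xi)=E[(z-i\xi)e^{-i\xi z}]$.

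**Proof of Lemma 1.** Let $q=P*g$ and $k\in\mathcal K$. Then $\theta_k(q)=E[x_1x_2P^{(k)}(x_1-x_2)]$, where we take the odd antiderivative if $k=-1$. Since $P^{(k)}$ is odd, exchanging $x_1$ and $x_2$ shows that $\theta_k(q)=0$.

Conversely, put $j=0$ if $\mu_1\ne0$ and $j=1$ otherwise, so that $\mu_{j+1}\ne0$. Let $q\ne0$ have degree $d$ and be annihilated by every $\theta_k$. If $d-j$ were odd, $\theta_{d-j}(q)$ would be a nonzero multiple of $\mu_{j+1}$. Thus $d+j$ is even. The element of $\mathcal Z$ generated by $P(s)=s^{d+j}$ has degree exactly $d$. Subtract a multiple of it and use induction on $d$. □

**Proof of Lemma 2.** For $\varphi\in L^2(f)$, let $\Phi(s)=\int\varphi(t)f(t)g(t-s)dt$. Under A1, Fubini's theorem gives

$$\int\varphi\,(v*g)\,f=\int v\,\Phi \tag{A.2}$$

for every $v$ of polynomial growth. Under assumption B, we also have $\int|\Phi(s)|e^{|s|}ds<\infty$. If $\varphi\perp\mathcal Z$, all moments of the even part of $\Phi$ vanish, so that even part is zero. By (A.2), $\varphi\perp v*g$ for every $v\in\mathcal H$. Hence $v*g$ lies in the closure of $\mathcal Z$, which proves (i).

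Integration by parts gives $\theta_k(q)=-\int q\,g^{(k)}$ for $k\in\mathcal K$, where $g^{(-1)}(t)=\int_{-\infty}^tg$. The ratio $g^{(k)}/f$ has polynomial growth, by the mixture representation and, for $k=-1$, Mills' inequality. Thus each $\theta_k$ is continuous in $\|\cdot\|_f$, and (ii) follows from Lemma 1. □

**Proof of Proposition 1.** Equip $\mathcal M\times\mathcal H$ with the inner product whose squared norm is pen. Write $\beta=(m,w)$, $X\beta=(m(x_i)+S_i(w))_{i\le N}$ and $\ell(m)=\langle l,\beta\rangle$. With $u=(X^*X+I)^{-1}l$, the estimation error is $(Xu)'\varepsilon-\langle u,\beta\rangle$. Since $\langle\beta,\beta\rangle\le1$, its conditional second moment is at most

$$|Xu|^2+\langle u,u\rangle=\langle l,u\rangle=\sup_{b\ne0}\frac{\langle l,b\rangle^2}{|Xb|^2+\langle b,b\rangle}.$$

Set $b=(q,-h)$. The last bound in the proposition follows from $Q(q,h)\ge|q|^2/(2R^2)$. □

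**Proof of Proposition 2.** Consider the submodel $(m,w)=s\,(q,-v/(N-1))$ for $|s|\le s_0=R/\max(|q|,\|v\|_{H^3})$. Conditioning on $x_1$, its Fisher information is

$$J=N\,E\Big[\Big(q(x_1)-\frac{S_1(v)}{N-1}\Big)^2\Big]\le N\|q-v*g\|_f^2+2\mu_2\sup|v|^2.$$

The van Trees inequality with the squared cosine prior on $[-s_0,s_0]$ bounds the minimax risk for $s$ below by $1/(J+\pi^2/s_0^2)$. Finally, $\ell(m)=s\,\ell(q)$ and $\sup|v|\le c\|v\|_{H^3}$. □

**Proof of Lemma 3.** Let $U_k(t)=He_k(\sqrt3t)/\sqrt{k!}$ be the orthonormal Hermite polynomials for $N(0,1/3)$, and let $\psi_k(t)=U_k(t)e^{-t^2}$. We first record three facts.

For $Z\sim N(0,1)$, the identity $He_k(Z+b)=\sum_j\binom kjb^jHe_{k-j}(Z)$ gives

$$\frac{E[He_k(Z)^2e^{bZ}]}{k!}=e^{b^2/2}\sum_j\binom kj\frac{b^{2j}}{j!}\le e^{b^2/2+2|b|\sqrt k}.$$

Consequently, for each fixed $b$,

$$\int U_k(t)^2e^{-3t^2/2+b|t|}dt\le e^{O(1+\sqrt k)}. \tag{A.3}$$

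Next, the generating function $\sum_kU_k(t)y^k/\sqrt{k!}=e^{\sqrt3ty-y^2/2}$ gives

$$(\psi_k*\phi)(s)=\frac{3^{-(k+1)/2}}{\sqrt{k!}}\,s^ke^{-s^2/3}. \tag{A.4}$$

It also gives

$$\sum_k\frac{y^k}{\sqrt{k!}}\int\psi_k(t)e^{ut}dt=\sqrt\pi\,e^{u^2/4+\sqrt3uy/2+y^2/4}.$$

Comparing coefficients, for each fixed $j$ and all even $n$,

$$\Big|\int t^j\psi_k\Big|\le(k+2)^{c}\,2^{-k/2},\qquad\int\psi_n=\sqrt\pi\,2^{-n}\binom n{n/2}^{1/2}\ge\frac{2^{-n/2}}{\sqrt{n+1}}. \tag{A.5}$$

*Part (i).* Let $q=P*g$ and $a_k=\int(P*\phi)\psi_k$. Since $P*\phi$ is an even polynomial, $a_k=0$ for odd $k$, and $|a_k|\le(k+2)^c2^{-k/2}$. Let $v^0$ be the polynomial of degree at most $2n$ with

$$\int_{-C}^Cv^0(s)s^kds=\begin{cases}3^{(k+1)/2}\sqrt{k!}\,a_k,&0\le k\le n,\\0,&n<k\le2n.\end{cases}$$

It is even. Put $v_n(s)=e^{s^2/3}v^0(s)$ on $[-C,C]$. The orthonormal Legendre polynomials on $[-C,C]$ of degree at most $2n$ have coefficients bounded by $e^{O(n)}$. Expanding $v^0$ in them gives $\|v_n\|_{H^3}\le e^{O(n)}\sqrt{n!}$.

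Let $F=(P-v_n)*\phi$ and $b_k=\int F\psi_k$. By (A.4), $b_k=0$ for $k\le n$ and $b_k=a_k$ for $n<k\le2n$. For $k>2n$ and $n$ large,

$$|b_k-a_k|\le e^{O(k)}\sqrt{n!/k!}\le e^{O(k)}n^{-k/4}\le2^{-k}.$$

Expanding $Fe^{t^2/2}$ in the basis $U_k$ yields

$$F=\sqrt{3/(2\pi)}\sum_{k>n}b_kU_ke^{-t^2/2}.$$

By (A.3) and $U_k'=\sqrt{3k}\,U_{k-1}$, the function $U_ke^{-t^2/2}$ and its derivative have norm at most $e^{O(\sqrt k)}$ in $L^2(e^{-t^2/2+2B|t|})$. Thus $F$ and $F'$ have norm at most $2^{-n/2+o(n)}$ in that space. The claim follows because $q-v_n*g=E[zF(\cdot-z)-F'(\cdot-z)]$ and $f(t+z)\le ce^{-t^2/2+2B|t|}$.

*Part (ii).* Let $\bar\psi=\psi_n/\int\psi_n$. By (A.5), the map $q\mapsto\bar\psi*q$ on polynomials of degree at most $p$ is triangular, with unit diagonal and entries bounded by $n^{O(1)}$. Therefore

$$|q|\le n^{O(1)}\sup_{[0,1]}|\bar\psi*q|.$$

Write $\bar\psi*q=\bar\psi*(q-v*g)+v*\bar\psi*g$. At $u\in[0,1]$, the first term is at most

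$$\|q-v*g\|_f\Big(\int\frac{\bar\psi(t)^2}{f(u-t)}dt\Big)^{1/2}\le2^{n/2+o(n)}\|q-v*g\|_f,$$

by (A.1), (A.3) and (A.5). By (A.1), (A.4) and (A.5), $|\bar\psi*g|\le e^{O(n)}/\sqrt{n!}$ on $[-C,C+1]$, which bounds the second term. □

The proof of Proposition 3 uses three published inequalities.

* *Kovrijkine (2001, Theorem 1).* Suppose that $F\in L^2(\mathbb R)$ has Fourier transform supported in an interval of length $b$, and that a measurable set $\mathcal E$ meets every interval of length $l$ in measure at least $\gamma l$. Then $\|F\|\le(K/\gamma)^{K(lb+1)}\|F\|_{L^2(\mathcal E)}$ for an absolute constant $K$.
* *Esseen (1968).* For a random vector $W\in\mathbb R^M$ and $b>0$, $\Pr(|W|_\infty\le b)\le c_Mb^M\int_{|u|_\infty\le1/b}|Ee^{iu'W}|\,du$.
* *Remez* (see Borwein and Erdélyi (1995, Section 5.1)). For a polynomial $P$ of degree at most $d$ and a measurable subset $S$ of an interval $I$, $\sup_I|P|\le(4|I|/|S|)^d\sup_S|P|$.

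From now on, $L=\log N$ and $I_N=[-2\sqrt L,2\sqrt L]$.

**Lemma A.1:** *Fix $c_0,c_1>0$. Let $F$ be entire with $|F(\zeta)|\le Ne^{c_0|\zeta|}$, and let $S\subset I_N$ have measure at least $c_1\sqrt L$. Then, uniformly in $F$ and $S$,*

$$\sup_{I_N}|F|\le N^{o(1)}\big(\sup_S|F|+N^{-2}\big).$$

**Proof of Lemma A.1.** By Cauchy's estimate, the $k$th Taylor coefficient of $F$ is at most $N(ec_0/k)^k$ in modulus. For $d=\lceil7L/\log L\rceil$, the error of the Taylor polynomial of degree $d$ on $I_N$ is therefore at most

$$N\sum_{k>d}(2ec_0\sqrt L/d)^k=N^{-5/2+o(1)}.$$

Apply the Remez inequality to that polynomial and note that $(16/c_1)^d=N^{o(1)}$. □

**Proof of Proposition 3.** The pair $(q,h)$ ranges over those with $|q|\le1$ and $\eta\le1$, the sample size is large, and every $o(1)$ is non-random. Write $X\prec Y$ if, for every $\tau>0$, there is an event of probability $1-O(N^{-2})$ on which $|X|\le N^\tau Y$ for all such pairs and all values of any free variable. Define

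$$\nu=\sum_jx_j\delta_{x_j},\qquad\rho=\nu-Ng(t)\,dt,\qquad G(t)=q(t)+h(0)t-(h*\nu)(t).$$

Then $G(x_i)=q(x_i)-S_i(h)$. Both $|h(0)|$ and the total variation of $h$ on $\mathbb R$ are at most $c\|h\|_{H^1}$. Hence $|\tilde h(\xi)|\le c\|h\|_{H^1}/|\xi|$, and

$$\|\tilde h\|_{L^2(|\xi|>N^2)}\le cN^{-1}\|h\|_{H^1}. \tag{A.6}$$

*Step 1: the design.* Fix $\alpha\in(0,1/100]$ and set

$$T=\sqrt{2\alpha L},\qquad r=\lceil L\rceil,\qquad a=L^{-2/3},\qquad T'=T-2ra-C.$$

By (A.1), $\min_{[-T,T]}f$ and $\Pr(|x|>T')$ both equal $N^{-\alpha+o(1)}$. Let $\rho_1$ be the restriction of $\rho$ to $\{|t|>T'\}$. Divide $[-T,T]$ into equal cells of length $\Delta\in[N^{-1+2\alpha},2N^{-1+2\alpha}]$. The following hold with probability $1-O(N^{-2})$.

(E1) We have $\max_i|x_i|\le L$. Each cell $J$ contains at least $(1-1/L)N\Pr(x\in J)$ observations. Every interval of length $\Delta$ contains at most $cN^{2\alpha}$ observations.

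(E2) For $|\xi|\le N^2$, we have $|\tilde\rho(\xi)|\le N^{1/2+o(1)}$ and $|\tilde\rho_1(\xi)|\le N^{(1-\alpha)/2+o(1)}$.

(E3) For some constant $A$, every interval of length $A$ meets the set

$$\mathcal G=\{\xi:|\tilde\nu(\xi)|\ge N^{1/2-\alpha/4}\}\cup\{\xi:|\xi|>N^2\}$$

in measure at least $1/2$.

Statement E1 follows from (A.1) and Chernoff bounds, because $f\le1$ and each cell has expected count at least $N^{\alpha+o(1)}$.

For E2, apply Bernstein's inequality on a grid of mesh $N^{-2}$ to the variables $x_je^{-i\xi x_j}1(|x_j|\le L)$. For $\rho_1$, multiply them by $1(|x_j|>T')$, which reduces the variance to at most $N^{-\alpha+o(1)}$. Truncation changes the mean of each sum by $o(1)$. On E1, both transforms are $cNL^2$-Lipschitz, which extends the bounds off the grid.

For E3, let $M=\lceil16/\alpha\rceil$ and $\xi_j=\xi+jd_0$ for $0\le j<M$. By the Riemann–Lebesgue lemma, we can fix $d_0\ge1$ such that the vector $(x\cos(\xi_jx))_{j<M}$ has covariance at least $\mu_2I/4$ for all $\xi\ge d_0$. Its third moments are bounded. Its characteristic function therefore has modulus at most $e^{-c|u|^2}$ on a fixed neighbourhood of zero, uniformly in $\xi$. Esseen's inequality gives

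$$\Pr(\xi_j\notin\mathcal G\text{ for all }j<M)\le cN^{-\alpha M/4}\le cN^{-4}.$$

By Fubini's theorem and Markov's inequality, the set of $\xi\in[d_0,N^2]$ for which this occurs has measure at most $1/2$, with probability $1-O(N^{-2})$. It never occurs for $\xi>N^2$.

Now take any interval of length $Md_0$ in $[d_0,\infty)$. At least half of the points $\xi$ in its first unit subinterval have some $\xi_j\in\mathcal G$. The $M$ translates of that subinterval are disjoint, so the interval meets $\mathcal G$ in measure at least $1/2$. Since $\mathcal G$ is symmetric, E3 holds with $A=2(M+1)d_0$.

On E1, $|\tilde\rho|$ and $|\tilde\rho_1|$ are at most $cNL$ everywhere. Hence E2, (A.6) and Plancherel's identity give

$$\begin{aligned}\|h*\rho\|&\le N^{1/2+o(1)}\|h\|+cL\|h\|_{H^1},\\ \|h*\rho_1\|&\le N^{(1-\alpha)/2+o(1)}\|h\|+cL\|h\|_{H^1}.\end{aligned} \tag{A.7}$$

*Step 2: from sums to integrals.* For $t<t'$ in the same cell, E1 gives

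$$|h*\nu(t)-h*\nu(t')|\le\int\sum_j|x_j|\,1(t-s\le x_j\le t'-s)\,|dh|(s)\le cLN^{2\alpha}\|h\|_{H^1}.$$

The oscillation of $G$ on any cell is thus at most $\omega=N^{2\alpha+o(1)}(\|h\|_{H^1}+1/N)$. On a cell $J$, we have $|G|\le\min_{x_i\in J}|G(x_i)|+\omega$. The lower bound on the cell counts then yields

$$\Big(\int_{-T}^TG^2f\Big)^{1/2}\le(1+o(1))\eta+\omega,\qquad\|G\|_{L^2[-T,T]}\le N^{3\alpha}(1+\|h\|_{H^1}). \tag{A.8}$$

*Step 3: sampling fluctuations reveal $h$.* Let $\Lambda$ be the $r$-fold convolution of $(\delta_{a/2}-\delta_{-a/2})/2$. This measure has total variation one, is supported in $[-ra/2,ra/2]$ and annihilates polynomials of degree at most $p$. Moreover, $|\tilde\Lambda(\xi)|=|\sin(a\xi/2)|^r$, so

$$\sup|\tilde\Lambda\tilde g|\le\sup_\xi\,(a|\xi|/2)^r(B+|\xi|)e^{-\xi^2/2}\le(ca\sqrt r)^r\le N^{-1}.$$

For $|t|\le T-ra$, we use $\Lambda*h*\nu=-\Lambda*G$. For $|t|>T-ra$, we have $\Lambda*h*\nu=N\Lambda*h*g+\Lambda*h*\rho_1$. By (A.7) and (A.8),

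$$\|\Lambda*h*\nu\|\le2N^{3\alpha}(1+\|h\|_{H^1})+N^{(1-\alpha)/2+o(1)}\|h\|. \tag{A.9}$$

Within distance $1/(a\sqrt r)$ of any odd multiple of $\pi/a$, we have $|\tilde\Lambda|\ge(1-1/(8r))^r\ge1/2$. This distance tends to infinity. By E3, the set $\mathcal E=\mathcal G\cap\{|\tilde\Lambda|\ge1/2\}$ therefore meets every interval of length $4\pi/a$ in measure at least $1/2$.

Apply Kovrijkine's inequality to $\tilde h$ and $\mathcal E$. Its constant is $\exp(O(L^{2/3}\log L))=N^{o(1)}$. Together with (A.6), this gives

$$\|h\|\le N^{-1/2+\alpha/4+o(1)}\|\Lambda*h*\nu\|+N^{-1+o(1)}\|h\|_{H^1}.$$

Insert (A.9). The coefficient of $\|h\|$ on the right is $N^{-\alpha/4+o(1)}$, so that term can be absorbed and

$$\|h\|\le N^{-1/2+4\alpha}(1+\|h\|_{H^1}).$$

Since $\eta\le1$, we have $\|h\|_{H^3}\le c\sqrt N$. Sobolev interpolation then gives

$$\|h\|_{H^1}\le c\|h\|^{2/3}\|h\|_{H^3}^{1/3}\le cN^{-0.14}(1+\|h\|_{H^1})^{2/3}.$$

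Because $\alpha$ can be arbitrarily small, these bounds and (A.7) show that

$$\|h\|_{H^1}\le N^{-1/8},\qquad\|h\|\prec N^{-1/2},\qquad\|h*\rho\|\prec1. \tag{A.10}$$

This proves the first assertion.

*Step 4: the low frequencies of $h$ are much smaller.* The function

$$F(t)=\frac{N(h*g)(t)}{\phi(t)}=N\int h(s)(t-s)\,E\big[e^{t(s+z)-(s+z)^2/2}\big]ds$$

is entire, and $|F(\zeta)|\le Ne^{c|\zeta|}$ by (A.10). From $Nh*g=q+h(0)t-G-h*\rho$, (A.8) and (A.10), we get $\|Nh*g\|_{L^2[-T,T]}\prec N^{3\alpha}$. Chebyshev's inequality then gives $F\prec N^{4\alpha}$ on at least half of $[-T,T]$.

By Lemma A.1, and since $\alpha$ is arbitrary, $F\prec1$ on $I_N$. Outside $I_N$ we have $N\le e^{t^2/4}$. It follows that

$$N(h*g)(t)\prec e^{-t^2/5},\qquad t\in\mathbb R. \tag{A.11}$$

Taking Fourier transforms gives $N\tilde h(\xi)\kappa(\xi)\prec e^{\xi^2/2}$. The function $\kappa$ is a fixed nonzero entire function of exponential type. Hence $|\kappa|\ge N^{-\alpha}$ on at least half of $[-T,T]$ for large $N$, since otherwise Lemma A.1 would force $\kappa\equiv0$. On that set, $N\tilde h\prec N^{2\alpha}$.

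We also have $|N\tilde h(\zeta)|\le Ne^{C|\zeta|}$. The argument that gave (A.11) therefore yields

$$N\tilde h\prec1\ \text{ on }I_N,\qquad N\tilde h(\xi)\tilde g(\xi)\prec e^{-\xi^2/5}\ \text{ on }\mathbb R. \tag{A.12}$$

*Step 5: the fluctuation cannot help to imitate $q$.* Take $\alpha=1/100$, so that $\omega\le N^{-1/10}$. Put $u=q-Nh*g$ and $\psi=fu$. By (A.11), $u\prec(1+|t|)^p$. Hence

$$\int_{|t|>T}fu^2\prec N^{-\alpha},\qquad\|\psi\|_{L^2(|t|>T)}\prec N^{-\alpha}.$$

We have $|\tilde f(\xi)|\le e^{-\xi^2/2}$, and the transform of $fq$ is at most $c(1+|\xi|)^pe^{-\xi^2/2}$ in modulus. Thus (A.12) gives $\tilde\psi(\xi)\prec e^{-\xi^2/7}$. Apply Parseval's identity, using E2 and (A.12) on $I_N$ and (A.10) outside it:

$$\int\psi\,(h*\rho)\prec N^{-1/2}+N^{-4/7}.$$

Removing the tails, $\int_{-T}^T\psi\,(h*\rho)\prec N^{-\alpha}$. Finally, $u=G+h*\rho-h(0)t$ and $|h(0)|\le cN^{-1/8}$. With probability $1-O(N^{-2})$, therefore,

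$$\|u\|_f^2\le\int_{-T}^TfuG+N^{-1/200}\le\|u\|_f\big((1+o(1))\eta+N^{-1/10}\big)+N^{-1/200},$$

where the last step uses (A.8). Solving this quadratic inequality proves the second assertion. □

**Proof of Theorem 1.** *Lower bounds.* Fix $q\in\mathcal M\setminus\mathcal Z$. By Lemma 3(i), a fixed $v\in\mathcal H$ can bring $\|q-v*g\|_f$ arbitrarily close to $D(q)$. Proposition 2 gives $\liminf N\mathcal R_N(\ell)\ge\ell(q)^2/D(q)^2$. Taking the supremum over $q$ proves the lower bound in (i).

If $\ell$ is not regular, choose $q\in\mathcal M\cap\mathcal Z$ with $\ell(q)\ne0$. Fix $\tau\in(0,1)$ and take an even $n\sim(1-\tau)L/\log L$ in Lemma 3(i). Then

$$\|v_n\|_{H^3}^2\le N^{1-\tau+o(1)}=o(N2^{-n}),$$

so Proposition 2 gives $N\mathcal R_N(\ell)\ge2^{n-o(n)}$. Let $\tau\downarrow0$.

*Upper bounds.* Fix $\tau>0$ and work on the event of Proposition 3. By Proposition 1, its complement contributes $O(N^{-2})$ to the risk. Take an even $n\sim(1+4\tau)L/\log L$, so that $n!=N^{1+4\tau+o(1)}$. If $|q|=1$ and $\eta\le1$, then Lemma 3(ii) with $v=Nh$ gives

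$$1\le2^{n/2+o(n)}\big(\eta+N^{-1/500}\big)+N^{-\tau+o(1)}.$$

Since $2^n=N^{o(1)}$, it follows that $\eta^2\ge2^{-n-o(n)}$. This is also true if $\eta>1$. By homogeneity,

$$Q(q,h)\ge N2^{-n-o(n)}|q|^2\qquad\text{for all }(q,h). \tag{A.13}$$

Proposition 1 now gives the upper bound in (ii), on letting $\tau\downarrow0$.

For (i), rescale any nonzero pair so that $\max(|q|,\eta)=1$. Then $\eta\ge N^{-o(1)}$ by (A.13), so $N^{-1/500}=o(\eta)$. Lemma 2(i) and Proposition 3 give $D(q)\le(1+o(1))\eta$. For regular $\ell$,

$$\ell(q)^2\le V(\ell)D(q)^2\le(1+o(1))\,V(\ell)\,Q(q,h)/N,$$

and Proposition 1 completes the proof. □

**Proof of Theorem 2.** Choose $q=P*g\in\mathcal M\cap\mathcal Z$ with $\ell(q)\ne0$.

For (i), suppose that $\varphi\in L^2(f)$ is orthogonal to $v*g$ for all $v\in\mathcal H$. The function $\Phi$ in (A.2) is analytic on the strip. Its even part vanishes on $(-C,C)$, and hence everywhere. Thus $\varphi\perp q$. Consequently, $\inf_{v\in\mathcal H}\|q-v*g\|_f=0$. Apply Proposition 2 with $v$ fixed, and then let $\|q-v*g\|_f\to0$.

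For (ii), let $v$ be the restriction of $P$ to $[-C,C]$. Then $v*g=q$ on the support of $x$, and Proposition 2 gives a positive bound that does not depend on $N$. □

**Proof of Corollaries 1 and 2.** For $q(t)=t$, we have $\theta_1(q)=\mu_1$ and, when $\mu_1=0$, $\theta_{-1}(q)=\mu_3/2$. Hence $q\in\mathcal Z$ if and only if $\mu_1=\mu_3=0$. With an intercept, $\lambda=\theta_1(m)/\mu_1$ is regular if $\mu_1\ne0$. If $\mu_1=0$, the polynomial $\mu_3-2\mu_2t$ lies in $\mathcal M\cap\mathcal Z$ and has nonzero slope.

Let $x\sim N(\mu,1)$ with $\mu\neq0$, and put $\varphi(t)=-g'(t)/f(t)=t(t-\mu)-1$. Then $\theta_1(q)=E[q(x)\varphi(x)]$ for every polynomial $q$, so $\varphi\perp\mathcal Z$. Moreover, $E[x\varphi(x)]=\mu$ and $\|\varphi\|_f^2=\mu^2+2$. The quadratic $t-\mu\varphi(t)/(\mu^2+2)$ is annihilated by $\theta_1$ and therefore lies in $\mathcal Z$. Thus $D(t)^2=\mu^2/(\mu^2+2)$ and $V(\lambda)=1+2/\mu^2$.

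For quadratic $m$ with $\mu_1\ne0$, the only $\theta_k$ that does not vanish on $\mathcal M$ is $\theta_1(m)=\mu_1\lambda_1+2\mu_2\lambda_2$. Both corollaries now follow from Theorem 1. □

## References

Borwein, P., Erdélyi, T., 1995. Polynomials and Polynomial Inequalities. Springer, New York.

Cai, T.T., Low, M.G., 2011. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Annals of Statistics 39, 1012–1041.

Esseen, C.G., 1968. On the concentration function of a sum of independent random variables. Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 9, 290–308.

Gill, R.D., Levit, B.Y., 1995. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. Bernoulli 1, 59–79.

Halleck Vega, S., Elhorst, J.P., 2015. The SLX model. Journal of Regional Science 55, 339–363.

Hayes, A., Levin, K., 2024. Minimax rates for the linear-in-means model reveal an identifiability-estimability gap. arXiv:2410.10772.

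Huang, X., 2026. The spatial confounding endgame: Resolution, roughness, and the limits of effect estimation. arXiv:2611.38577.

Kovrijkine, O., 2001. Some results related to the Logvinenko–Sereda theorem. Proceedings of the American Mathematical Society 129, 3037–3047.

Levinson, A., O'Brien, J., 2019. Environmental Engel curves: Indirect emissions of common air pollutants. Review of Economics and Statistics 101, 121–133.

Li, K.C., 1982. Minimaxity of the method of regularization on stochastic processes. Annals of Statistics 10, 937–942.

Manski, C.F., 1993. Identification of endogenous social effects: The reflection problem. Review of Economic Studies 60, 531–542.

Olmo, J., Sanso-Navarro, M. A nonparametric spatial regression model using partitioning estimators. Manuscript, Universidad de Zaragoza and University of Southampton.

Pinkse, J., Slade, M.E., Brett, C., 2002. Spatial price competition: A semiparametric approach. Econometrica 70, 1111–1153.

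Robinson, P.M., 1988. Root-N-consistent semiparametric regression. Econometrica 56, 931–954.

Sun, Y., 2016. Functional-coefficient spatial autoregressive models with nonparametric spatial weights. Journal of Econometrics 195, 134–153.

van der Vaart, A., 1991. On differentiable functionals. Annals of Statistics 19, 178–204.

Wang, W.W., Jadbabaie, A., 2025. Weak identification in peer effects estimation. arXiv:2508.04897.

Wang, X., Seroussi, I., Lu, F., 2023. Optimal minimax rate of learning nonlocal interaction kernels. arXiv:2311.16852.

Wu, Y., Yang, P., 2020. Optimal estimation of Gaussian mixtures via denoised method of moments. Annals of Statistics 48, 1981–2007.
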